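\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\srk}{\mathrm{srk}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Noise Alignment in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wu showed that, for over-parameterized linear models with Gaussian inputs, the noise energy of stochastic gradient descent (SGD) in every direction is comparable to the loss times the curvature in that direction. We give a self-contained proof of about one page. It estimates a single high moment, using Gaussian test vectors and the multinomial theorem. It needs no net, no chaining and no concentration inequality other than Markov's. The proof removes the factors $\log(1/\epsilon)$ from the sample size. It also corrects a constant: the stated upper bound $2$ holds for the noise covariance, but must be $3$ for its uncentered version. Finally, the same computation recovers the sharp dimension-free bound for sample moment tensors of any order.
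\end{abstract}

\section{Introduction}

A step of SGD on a loss $\cL:\RR^p\to\RR$ is a gradient step with a mean-zero perturbation,
\[
\theta_{t+1}=\theta_t-\eta\,(\nabla\cL(\theta_t)+\xi_t).
\]
The covariance $\Sigma_0(\theta_t)$ of $\xi_t$ determines how strongly the iterate is perturbed, and in which directions.

\medskip\noindent
\textbf{Noise alignment.} For the square loss, Mori et al.~\cite{mori} suggested the approximation
\begin{equation}\label{eq:heuristic}
\Sigma_0(\theta)\approx 2\cL(\theta)G(\theta),
\end{equation}
where $G$ is the empirical Fisher matrix. The main theorem of Wang and Wu \cite[Theorem 4.2]{ww} makes this rigorous for over-parameterized linear models with Gaussian inputs in $\RR^d$. With on the order of $d^2$ samples, it compares the noise with $2\cL G$ up to absolute constants, at all parameters and in all directions simultaneously. The number of parameters plays no role.

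\medskip\noindent
\textbf{The difficulty.} One has to control empirical fourth moments uniformly over the sphere, and the fourth power of a Gaussian has no exponential moment. The proof in \cite[Appendix C]{ww} imports a covariance estimate and a concentration inequality for sub-Weibull variables. It then runs two covering arguments. The first gives a crude bound on fourth moments, which controls the discretization error in the second.

\subsection{Our contribution}

We work with one moment, of even order $m\approx d+\log(1/\delta)$, where $\delta$ is the failure probability. At this order, the maximum of a multilinear form is comparable to its $L^m$ average over directions, so it suffices to consider fixed directions. Moreover, the $m$-th moment of a sum involves the exponential series of each summand only up to degree $m$, so the divergence of that series does no harm. This gives the following results.

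\begin{itemize}
\item We prove the directional alignment theorem (Theorem~\ref{thm:dir}) and its consequence for loss alignment (Theorem~\ref{thm:loss}) under a weaker condition on the sample size. Appendix~\ref{app:dir} contains the entire proof of Theorem~\ref{thm:dir}. It uses only the moments of normal and chi-square variables and the inequalities of H\"older, Minkowski and Markov.

\item We determine the correct constants. The bounds stated in \cite{ww} hold unchanged for the noise covariance. For the uncentered matrix with which they are formulated there, the upper constant $2$ is false, and we prove the optimal constant $3$.

\item With one extra integration by parts, we recover the dimension-free tensor bound of \cite{acs} (Theorem~\ref{thm:tensor}). This extension is not used for the alignment theorems.
\end{itemize}

\subsection{Other related work}

\textbf{The noise geometry.} Wu, Wang and Su \cite{wws} computed the noise covariance of these models for infinite data. The reduction of finite-sample alignment to second and fourth moments of whitened inputs is due to Wang and Wu \cite{ww}, as is the passage from directional alignment to loss alignment. We keep these two steps and replace the probabilistic part.

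\medskip\noindent
\textbf{Sample moment tensors.} The estimate needed for that part is known. After work including \cite{kl,zh}, Al-Ghattas, Chen and Sanz-Alonso \cite{acs} obtained its sharp dimension-free form through generic chaining and the majorizing measure theorem. Abdalla and Vershynin \cite{av} gave a simpler proof, which uses a matrix deviation inequality for $\ell^p$ norms and chaining. For isotropic inputs, the shortest earlier route we know combines a product net with a scalar sub-Weibull inequality; see, for example, \cite{thz}. Written out, it requires a covering estimate, a discretization step, a union bound over the net and a proof of the scalar inequality. Here Lemmas~\ref{lem:avg} and~\ref{lem:sum} replace all four.

\medskip\noindent
\textbf{Moment methods.} Both of our devices have precedents. Barvinok \cite{barvinok} estimated maxima of polynomials by high moments. The Gaussian version \eqref{eq:probe}, proved one argument at a time, is Lemma 2.2 of Dartois and McKenna \cite{dm}, who apply it to other tensor ensembles. Up to constants, it is also contained in Lata{\l}a's bounds for Gaussian chaoses \cite{latala06}. Bounding a moment of a sum by a product over the summands is the idea of Lata{\l}a \cite{latala97}, and the multinomial expansion is a standard route to Bernstein-type moment bounds \cite{hsu}. Our contribution is to observe that elementary forms of these two devices together give the sharp rate. We prove both in the form we use.

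\section{Preliminaries}

\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a $q$-linear form $T$ on $\RR^d$, let $\|T\|$ be the maximum of $|T(u_1,\dots,u_q)|$ over unit vectors. The effective rank of a nonzero matrix $S\succeq0$ is $\srk(S)=\tr(S)/\|S\|$. A hypothesis $n\gtrsim A$ means $n\ge CA$ for a sufficiently large absolute constant $C$. As in \cite{ww}, we set $0/0=1$.

\medskip\noindent
\textbf{Problem setup.} Given a model $f(\cdot;\theta)$ and data $(x_i,y_i)_{i=1}^n$, put
\[
\ell_i(\theta)=\tfrac12\big(f(x_i;\theta)-y_i\big)^2,\qquad
\cL=\frac1n\sum_{i=1}^n\ell_i,\qquad
G(\theta)=\frac1n\sum_{i=1}^n\nabla f(x_i;\theta)\nabla f(x_i;\theta)^\top .
\]

\begin{assumption}\label{ass}
The inputs are independent with law $\cN(0,S)$, where $S\succeq0$ is any $d\times d$ matrix, and $y_i=x_i^\top w^*$ for some $w^*\in\RR^d$.
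\end{assumption}

The condition on the labels is the one used in \cite[Appendix C]{ww}.

\medskip\noindent
\textbf{SGD and noise covariance.} For batch size one, the second moment and the covariance of the stochastic gradient are
\[
\Sigma_1=\frac1n\sum_{i=1}^n\nabla\ell_i\nabla\ell_i^\top,\qquad
\Sigma_0=\Sigma_1-\nabla\cL\,\nabla\cL^\top .
\]
We treat them together, using an index $j\in\{0,1\}$.

\medskip\noindent
\textbf{Over-parameterized linear models (OLMs).} These are the models $f(x;\theta)=F(\theta)^\top x$, where $F:\RR^p\to\RR^d$ is any differentiable map. Its Jacobian is $\nabla F(\theta)\in\RR^{d\times p}$. Linear networks of any width and depth are examples.

\section{Loss alignment}\label{sec:loss}

Near a zero-loss minimum, $G$ approximates the Hessian, and the noise adds about $\frac{\eta^2}{2}\tr(\Sigma_0G)$ to the expected loss in each step. The first metric of \cite{ww} compares such a trace with the prediction of \eqref{eq:heuristic}.

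\begin{definition}[Loss alignment]
$\displaystyle \mu_j(\theta)=\frac{\tr(\Sigma_j(\theta)G(\theta))}{2\cL(\theta)\|G(\theta)\|_F^2}$.
\end{definition}

\begin{theorem}[OLM]\label{thm:loss}
Let Assumption~\ref{ass} hold, let $\epsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
n\gtrsim\max\left\{\frac{(d+\log(1/\delta))^2}{\epsilon},\ \frac{d+\log(1/\delta)}{\epsilon^2}\right\}.
\end{equation}
For any OLM, with probability at least $1-\delta$, all $\theta\in\RR^p$ and $j\in\{0,1\}$ satisfy
\[
\frac{1-\epsilon}{(1+\epsilon)^2}\le\mu_j(\theta)\le\frac{2+j+\epsilon}{(1-\epsilon)^2}.
\]
\end{theorem}

This corresponds to \cite[Theorem 3.2]{ww}. Appendix~\ref{app:loss} deduces it from the stronger result of the next section.

\section{Directional alignment}\label{sec:dir}

The second metric tests \eqref{eq:heuristic} along one direction.

\begin{definition}[Directional alignment]
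$\displaystyle g_j(\theta;v)=\frac{v^\top\Sigma_j(\theta)v}{2\cL(\theta)\,v^\top G(\theta)v}$ for $v\in\RR^p$.
\end{definition}

Its value is governed by the angle between two vectors in $\RR^d$. Set
\begin{equation}\label{eq:ab}
a=S^{1/2}(F(\theta)-w^*),\qquad b=S^{1/2}\nabla F(\theta)v,\qquad
\rho=\frac{a^\top b}{\|a\|\|b\|},
\end{equation}
except that $\rho=0$ when $a=0$ or $b=0$.

\begin{theorem}[OLM]\label{thm:dir}
Let Assumption~\ref{ass} hold, and let $\epsilon,\delta\in(0,1)$ and $n$ satisfy \eqref{eq:n}. For any OLM, with probability at least $1-\delta$, all $\theta,v\in\RR^p$ and $j\in\{0,1\}$ satisfy
\begin{equation}\label{eq:sharp}
\frac{1+(1+j)\rho^2-\epsilon}{(1+\epsilon)^2}\le g_j(\theta;v)\le\frac{1+(1+j)\rho^2+\epsilon}{(1-\epsilon)^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:uniform}
\frac{1-\epsilon}{(1+\epsilon)^2}\le g_j(\theta;v)\le\frac{2+j+\epsilon}{(1-\epsilon)^2}.
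\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:dir}. Two points of comparison with \cite[Theorem 4.2]{ww} need comment.

\medskip\noindent
\textbf{The upper constant.} In \cite{ww}, the bound $(2+\epsilon)/(1-\epsilon)^2$ is stated for $g_1$ and $\mu_1$. It cannot hold for these quantities. Take $d=p=1$, $S=1$, $F(\theta)=\theta$, $v=1$ and $\theta\ne w^*$. As $n\to\infty$,
\[
g_1=\mu_1=\frac{\frac1n\sum_i x_i^4}{\big(\frac1n\sum_i x_i^2\big)^2}\longrightarrow3
\quad\text{almost surely},
\]
whereas the stated bound is below $2.6$ at $\epsilon=0.1$. The cause is that \cite[Lemma C.1]{ww} uses the population formula $2\cL G+\nabla\cL\nabla\cL^\top$ for $\Sigma_1$, while in \cite{wws} it is the formula for $\Sigma_0$. Our theorem covers both possible repairs: keeping the constant and using $\Sigma_0$, or keeping $\Sigma_1$ and using $3$. In the example, $g_0=\mu_0=g_1-1\to2$, so both constants are optimal.

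\medskip\noindent
\textbf{The sample size.} The hypothesis in \cite{ww} is
\[
n\gtrsim\max\left\{\frac{d^2\log^2(1/\epsilon)+\log^2(1/\delta)}{\epsilon},\
\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\right\}.
\]
It implies \eqref{eq:n} for $\epsilon\le1/2$, and for all $\epsilon\in(0,1)$ once $\log(1/\epsilon)$ is read as $\log(e/\epsilon)$. Some such reading is necessary, since otherwise taking $\epsilon$ close to $1$ would allow $2\le n\le d$. For $F(\theta)=\theta$ and $S=I_d$, the inputs are then linearly independent. One can choose $\theta$ and $v$ so that the residual is nonzero only at $i=1$ and $v^\top x_i$ is nonzero only at $i=2$. This gives $g_0=g_1=0$.

\section{Moment tensors of any order}\label{sec:tensor}

The dimension enters our proof only through the length of a Gaussian test vector. If that length is measured with the covariance of the data, the effective rank appears in its place.

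\begin{theorem}[Dimension-free bound]\label{thm:tensor}
Let $x,x_1,\dots,x_n$ be i.i.d.\ vectors in $\RR^d$, and let $S\succeq0$ be nonzero. Suppose that $\EE|u^\top x|^k\le(k\,u^\top Su)^{k/2}$ for all $u\in\RR^d$ and all integers $k\ge2$. Fix an integer $q\ge2$ and $\delta\in(0,1)$, and put $D=\srk(S)+\log(1/\delta)$. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_{i=1}^n x_i^{\otimes q}-\EE x^{\otimes q}\Big\|
\le C_q\|S\|^{q/2}\left(\sqrt{\frac Dn}+\frac{D^{q/2}}n\right),
\]
where $C_q$ depends only on $q$.
\end{theorem}

The hypothesis holds for $\cN(0,S)$, and for any centered sub-Gaussian vector when $S$ is a suitable multiple of its covariance. Thus we recover, in $\RR^d$, the tail bound of \cite[Theorem 2.1]{acs}, whose rate is shown there to be sharp for Gaussian data. The proof is in Appendix~\ref{app:tensor}.

\section{Concluding remark}

Uniform noise alignment for OLMs follows from one moment estimate for a bilinear and a four-linear form. The argument depends on multilinearity, so it does not cover the non-integer powers and general function classes that chaining handles in \cite{acs}. We have not revisited the separate results of \cite{ww} on linear models with fewer samples, two-layer networks, or escape from sharp minima.

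\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:loss}}\label{app:loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Work on the event of Theorem~\ref{thm:dir}, and call the two bounds in \eqref{eq:uniform} $c_-$ and $c_+$. If the denominator of $g_j$ vanishes, then every $v^\top\nabla\ell_i$ vanishes, and so does the numerator. Hence \eqref{eq:uniform} gives
\[
c_-\,2\cL G\preceq\Sigma_j\preceq c_+\,2\cL G .
\]
Since $G\succeq0$, the map $A\mapsto\tr(AG)$ preserves this order. Apply it and divide by $2\cL\|G\|_F^2$. If that quantity is zero, then $\mu_j=1\in[c_-,c_+]$ by convention.
\end{proof}

\section{Proofs of Section~\ref{sec:dir}}\label{app:dir}

Throughout, $m\ge2$ is an even integer and
\[
\Delta=\max\big\{\sqrt{m/n},\ m^2/n\big\}.
\]
The first lemma moves the supremum outside the expectation. The second handles fixed directions.

\begin{lemma}\label{lem:avg}
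Let $T$ be a random $q$-linear form on $\RR^d$, and let $m\ge d$. If $\EE\,T(u_1,\dots,u_q)^m\le M^m$ for all fixed unit vectors $u_1,\dots,u_q$, then $\EE\|T\|^m\le(4^qM)^m$.
\end{lemma}

\begin{proof}
Let $h,h_1,\dots,h_q\sim\cN(0,I_d)$ be independent of each other and of $T$, and put $\kappa=(m-1)!!$. A linear functional $\varphi$ has $\varphi(h)\sim\cN(0,\|\varphi\|^2)$, so $\kappa\,\varphi(u)^m\le\EE\,\varphi(h)^m$ for every unit vector $u$. Applying this to each argument of $T$ in turn gives
\begin{equation}\label{eq:probe}
\kappa^q\|T\|^m\le\EE_{h_1,\dots,h_q}\,T(h_1,\dots,h_q)^m .
\end{equation}
For fixed $h_1,\dots,h_q$, homogeneity gives $\EE_T\,T(h_1,\dots,h_q)^m\le M^m\prod_s\|h_s\|^m$. Therefore $\EE\|T\|^m\le M^m(\EE\|h\|^m/\kappa)^q$. By the formula for chi-square moments,
\begin{equation}\label{eq:binom}
\frac{\EE\|h\|^m}{\kappa}=\prod_{k=0}^{m/2-1}\frac{d+2k}{1+2k}
\le\prod_{k=0}^{m/2-1}\frac{m+2k}{1+2k}
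\le\prod_{k=0}^{m-1}\frac{m+k}{1+k}=\binom{2m-1}{m}\le4^m .
\end{equation}
This proves the claim.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_n$ be independent and centered, with $\EE|Y_i|^k\le(k!)^2$ for all integers $k\ge2$. Then $\EE\big(\frac1n\sum_iY_i\big)^m\le(2e\Delta)^m$.
\end{lemma}

\begin{proof}
Put $\lambda=m/(2n\Delta)$, so that $m\lambda\le1/2$ and $4n\lambda^2\le m$. By the multinomial theorem,
\begin{equation}\label{eq:multi}
\frac{\lambda^m}{m!}\,\EE\Big(\sum_{i=1}^nY_i\Big)^m
=\sum_{k_1+\dots+k_n=m}\ \prod_{i=1}^n\frac{\lambda^{k_i}\EE Y_i^{k_i}}{k_i!}
\le\prod_{i=1}^n\Big(1+\sum_{k=2}^m\frac{\lambda^k\EE|Y_i|^k}{k!}\Big).
\end{equation}
Each inner sum is at most $\sum_{k=2}^mk!\,\lambda^k\le4\lambda^2$, because the first term is $2\lambda^2$ and successive terms have ratio at most $m\lambda\le1/2$. So \eqref{eq:multi} is at most $e^{4n\lambda^2}\le e^m$. Since $m!\le m^m$, we obtain $\EE(\sum_iY_i)^m\le(em/\lambda)^m=(2en\Delta)^m$.
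\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Realize the inputs as $x_i=S^{1/2}z_i$ with independent $z_i\sim\cN(0,I_d)$. For $q\in\{2,4\}$, define the $q$-linear form
\begin{equation}\label{eq:T}
T_q(u_1,\dots,u_q)=\frac1n\sum_{i=1}^n(X_i-\EE X_i),\qquad X_i=\prod_{s=1}^qu_s^\top z_i .
\end{equation}
Put $D=d+\log(1/\delta)>1$, and let $m$ be the least even integer with $m\ge D$. Then $m\le2D$.

\medskip\noindent
\textbf{Step I: Bounding the two forms.} For unit vectors $u_s$, H\"older's inequality gives
\[
\EE|X_i|^k\le(qk-1)!!\le\prod_{l=1}^k(4l-3)(4l-1)\le16^k(k!)^2 .
\]
Centering at most doubles an $L^k$ norm, so Lemma~\ref{lem:sum} applies to $Y_i=(X_i-\EE X_i)/32$. Lemma~\ref{lem:avg} with $M=64e\Delta$ then yields $\EE\|T_q\|^m\le(2^{14}e\Delta)^m$. By Markov's inequality, with probability at least $1-2e^{-m}\ge1-\delta$,
\begin{equation}\label{eq:good}
\max\{\|T_2\|,\|T_4\|\}\le2^{14}e^2\Delta\le\epsilon/4 .
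\end{equation}
The last inequality follows from \eqref{eq:n} and $m\le2D$.

\medskip\noindent
\textbf{Step II: Computing the ratio.} Assume \eqref{eq:good}, take any $\theta,v$, and let $a,b,\rho$ be as in \eqref{eq:ab}. Then
\[
f(x_i;\theta)-y_i=a^\top z_i,\qquad v^\top\nabla f(x_i;\theta)=b^\top z_i,\qquad
v^\top\nabla\ell_i=(a^\top z_i)(b^\top z_i).
\]
If $a=0$ or $b=0$, then $g_j=1$ and $\rho=0$, so \eqref{eq:sharp} holds. Otherwise rescale $a$ and $b$ to unit length, which changes neither $g_j$ nor $\rho$. Since $b^\top z_i-\rho\,a^\top z_i\sim\cN(0,1-\rho^2)$ is independent of $a^\top z_i$, we have $\EE(a^\top z_i)^2(b^\top z_i)^2=3\rho^2+(1-\rho^2)$. Hence
\[
g_j(\theta;v)=\frac{1+2\rho^2+T_4(a,a,b,b)-(1-j)\big(\rho+T_2(a,b)\big)^2}{\big(1+T_2(a,a)\big)\big(1+T_2(b,b)\big)} .
\]
By \eqref{eq:good}, $|T_4(a,a,b,b)|\le\epsilon/4$ and $|(\rho+T_2(a,b))^2-\rho^2|\le3\epsilon/4$. So the numerator is within $\epsilon$ of $1+(1+j)\rho^2$, and in particular is positive. The denominator lies between $(1-\epsilon)^2$ and $(1+\epsilon)^2$. This proves \eqref{eq:sharp}, and \eqref{eq:uniform} follows from $0\le\rho^2\le1$.
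\end{proof}

\section{Proofs of Section~\ref{sec:tensor}}\label{app:tensor}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
By scaling, assume $\|S\|=1$. Define $T_q$ and $X_i$ by \eqref{eq:T} with $x_i$ in place of $z_i$. Let $m$ be the least even integer with $m\ge D$, so that $\tr(S)\le m\le2D$. Put $Q(u)=u^\top Su$ and $\Delta_q=\max\{\sqrt{m/n},\,m^{q/2}/n\}$.

\medskip\noindent
\textbf{Step I: Fixed directions.} Suppose $Q(u_s)\le1$ for all $s$. H\"older's inequality and $k^k\le e^kk!$ give
\[
\EE|X_i|^k\le(qk)^{qk/2}\le(eq)^{qk/2}(k!)^{q/2}.
\]
With $K=2(eq)^{q/2}$, the variables $Y_i=(X_i-\EE X_i)/K$ thus satisfy $\EE|Y_i|^k\le(k!)^{q/2}$. Use \eqref{eq:multi}, which holds for any $\lambda>0$ and any independent centered variables with $m$ moments, at $\lambda=m/(2^{q/2}n\Delta_q)$. Since $m^{q/2-1}\lambda\le1/2$, each inner sum is at most
\[
\sum_{k=2}^m(k!)^{q/2-1}\lambda^k\le2^{q/2}\lambda^2\le m/n .
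\]
As before, $\EE(\sum_iY_i)^m\le(em/\lambda)^m$. By homogeneity, for arbitrary $u_1,\dots,u_q$,
\begin{equation}\label{eq:weak}
\EE\,T_q(u_1,\dots,u_q)^m\le M^m\prod_{s=1}^qQ(u_s)^{m/2},\qquad M=2^{q/2}eK\Delta_q .
\end{equation}
This includes the case $Q(u_s)=0$, where $u_s^\top x=0$ almost surely.

\medskip\noindent
\textbf{Step II: Gaussian directions.} Let $h\sim\cN(0,I_d)$ and write $Q=Q(h)$. We have $\EE Q=\tr(S)\le m$ and $\|Sh\|^2\le Q$. For $k\ge1$, Gaussian integration by parts gives
\[
\EE Q^{k+1}=\EE\big[h^\top(Q^kSh)\big]
=\tr(S)\,\EE Q^k+2k\,\EE\big[Q^{k-1}\|Sh\|^2\big]\le(m+2k)\,\EE Q^k .
\]
Hence $\EE Q^{m/2}\le\prod_{k=0}^{m/2-1}(m+2k)\le4^m\kappa$, by the last two inequalities in \eqref{eq:binom}. Inequality \eqref{eq:probe} holds in every dimension, and together with \eqref{eq:weak} it yields
\[
\EE\|T_q\|^m\le M^m\big(\EE Q^{m/2}/\kappa\big)^q\le(4^qM)^m .
\]
By Markov's inequality, $\|T_q\|\le4^qeM$ with probability at least $1-e^{-m}\ge1-\delta$. Since $m\le2D$, this is the claimed bound.
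\end{proof}

\end{document}
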